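\documentclass[11pt]{amsart}
\usepackage[cm]{fullpage}
\usepackage{amssymb,amsmath,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\RP}{\mathbb{RP}}
\newcommand{\CP}{\mathbb{CP}}
\newcommand{\ve}{\varepsilon}
\newcommand{\wmin}{w_{\min}}
\newcommand{\bfe}{\mathbf{e}}
\DeclareMathOperator{\lk}{lk}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\Int}{int}

\begin{document}

\title{The minimal width of neural networks \\ with arbitrary continuous activations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that if $n\ge 2^{m+5}$, then deep neural networks need width at least $n+m$ to approximate all continuous maps from $\R^n$ to $\R^m$ uniformly on compact sets, whatever the continuous activation function. No monotonicity is assumed. Hence no continuous activation improves on ReLU in these dimensions, and the minimal width is exactly $n+m$ for ReLU, GELU, SiLU, tanh, sine and every other activation which is $C^2$ and non-affine on some interval. The proof shows that an obstruction of Borsuk--Ulam type can be made insensitive to folding. The obstruction is detected in the stable homotopy and $K$-theory of stunted real projective spaces.
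\end{abstract}

\maketitle

\section{Introduction}

How narrow can a neural network be, if it is to approximate every continuous map and we are free to choose both its depth and its activation function? We answer this question for any number of outputs, once the number of inputs is large.

By a network $F:\R^n\to\R^m$ we mean a composition
$$
F=A^{(L)}\circ\sigma\circ A^{(L-1)}\circ\cdots\circ\sigma\circ A^{(1)}
$$
of affine maps $A^{(\ell)}:\R^{d_{\ell-1}}\to\R^{d_\ell}$, where $d_0=n$ and $d_L=m$, with a continuous activation $\sigma:\R\to\R$ acting on each coordinate. Its width is $\max_\ell d_\ell$. We write $\wmin(n,m)$ for the least $w$ such that networks of width at most $w$ approximate every continuous map $\R^n\to\R^m$ uniformly on compact sets. This number depends on $\sigma$ and may be infinite.

For the ReLU activation $\sigma(s)=\max\{s,0\}$, Hanin--Sellke \cite{HS} proved that
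\begin{equation}\label{HS}
\wmin(n,m)\le n+m,
\end{equation}
with equality for $m=1$. Kidger--Lyons \cite{KL} obtained the upper bound $n+m+2$ for a wide class of activations. Equality in \eqref{HS} was shown for $(n,m)=(1,2)$ by Park--Yun--Lee--Shin \cite{PYLS} and for $(2,2)$ by Hwang \cite{Hwang}. Recently Chu--Weinkove \cite{CW} used immersions of $\RP^{n-1}$ in $\R^n$ to prove that
$$
\wmin(n,m)\ge n+\min\{n,m\}\quad\text{for } n\in\{2,3,4,7,8\},
$$
for every continuous \emph{monotone} activation.

Monotonicity is essential to these arguments, as it is to that of Johnson \cite{Johnson}. It makes the hidden layers limits of injective maps, so that they cannot change a topological invariant. Activations such as GELU and SiLU are not monotone, and they do change such invariants: Ren--Lim \cite{RL} show that folding undoes the Hopf link. Cai \cite{Cai} constructed a continuous activation with $\wmin(1,m)=m$. For a general activation he gave the lower bound $\max\{n,m\}$, and he asked whether continuous activations can attain it when $n\ge2$.

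Our main result gives the sharp bound for all continuous activations at once.

\begin{theorem}\label{main}
Let $m\ge1$ and $n\ge 2^{m+5}$. There are a compactly supported smooth map $f_*:\R^n\to\R^m$, a closed ball $K\subset\R^n$ and $\ve_0>0$ such that
$$
\sup_K|f_*-F|\ge\ve_0
$$
for every continuous activation and every network $F$ of width at most $n+m-1$. In particular, for every continuous activation,
$$
\wmin(n,m)\ge n+m.
$$
\end{theorem}

The proof also allows each neuron to have its own continuous activation, chosen with knowledge of the target. The bound is attained by the activations in common use.

\begin{corollary}\label{cor}
Let $\sigma$ be ReLU, a Leaky ReLU, or any continuous function which is $C^2$ and not affine on some open interval. Then
$$
\wmin(n,m)=n+m\quad\text{for all } m\ge 1 \text{ and } n\ge2^{m+5}.
$$
\end{corollary}

Like Chu--Weinkove, we follow the odd map $(x,y)\mapsto\Psi(y)-\Psi(x)$, where $\Psi$ is a hidden layer, and study the zeros of odd homotopies. This is a form of the double point obstruction to approximating a map by embeddings; see \cite{AM} and its references. Our target $f$ is supported near a framed submanifold of $\R^n$. The obstruction is the self-linking of that submanifold, which is a geometric Hopf invariant \cite{BS}.

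The new point is to keep a non-monotone layer from changing this obstruction. We break every activation into \emph{pleats}, which are functions with two turning points. The effect of a pleat is measured by a cohomology class on the space of pairs with $f(x)\ne f(y)$, and this class satisfies a cubic relation. We give $f$ a nested family of peaks which forces every such class to be a multiple of the linking class, modulo a large integer. We then add four linked products of spheres, on which the cubic relation forces the multiple to vanish. The conclusion is the same for each pleat, so the depth plays no role.

This part of the argument needs only $n\ge4m+5$. The exponential threshold comes from our construction of self-linked submanifolds, and we do not expect it to be optimal. Some restriction on $n$ is necessary, by Cai's example.

Pleats are treated in \S\ref{sec-pleats}, and the homological rigidity lemma in \S\ref{sec-rigid}. The map $f$ is constructed in \S\ref{sec-map}. In \S\ref{sec-odd} we derive a criterion for non-approximability. We verify it in \S\ref{sec-main}, which proves Theorem \ref{main}, and we prove Corollary \ref{cor} in \S\ref{sec-cor}.

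Throughout, $n\ge2$,
$$
N:=n+m-1,
$$
and $D^k$ is the closed unit ball of $\R^k$. Homology and cohomology have integer coefficients unless others are shown. The fundamental class of $S^0$ is $[1]-[-1]$.

\section{Pleats}\label{sec-pleats}

A \emph{pleat} is a continuous function $\omega:\R\to\R$ which, for some $a<b$, is strictly increasing on $(-\infty,a]$, strictly decreasing on $[a,b]$ and strictly increasing on $[b,\infty)$. A map $\R^N\to\R^N$ is \emph{elementary} if it is an orientation-preserving isometry, or if it applies an increasing homeomorphism or a pleat to the first coordinate and fixes the others. Let $J:\R^n\to\R^N$ be the map $J(x)=(x,0)$, and let $\pi:\R^N\to\R^m$ be the projection to the first $m$ coordinates.

\begin{lemma}\label{decomp}
On any compact set, a network $F:\R^n\to\R^m$ of width at most $N$ is a uniform limit of maps $\pi\circ G_s\circ\cdots\circ G_1\circ J$ with all $G_j$ elementary.
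\end{lemma}

\begin{proof}
Pad the layers with zeros so that they act on $\R^N$. By the singular value decomposition, an affine map of $\R^N$ is a composition of orientation-preserving isometries and a diagonal matrix. Diagonal matrices and activation layers are compositions of maps which apply a continuous function $\phi$ to one coordinate. After conjugating by a rotation, this is the first coordinate.

Only the values of each $\phi$ on a compact interval matter. At the cost of an arbitrarily small error we may therefore assume that $\phi$ is piecewise linear, with finitely many pieces and nonzero slopes, and that $\phi(\pm\infty)=\pm\infty$. It remains to write such a $\phi$ as a composition of pleats and an increasing homeomorphism. Factorizations of this kind are familiar in continuum theory (cf.\ \cite{JR}).

Suppose that $\phi$ has turning points. Among its bounded maximal intervals of monotonicity choose one, $[a,b]$, with $|\phi(b)-\phi(a)|$ least. The two neighboring intervals then contain points $a'<a$ and $b'>b$ with $\phi(a')=\phi(b)$ and $\phi(b')=\phi(a)$. Set
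$$
\omega(s)=\begin{cases}s,& s\le a,\\ (\phi|_{[a',a]})^{-1}(\phi(s)),& a\le s\le b',\\ s-b'+a,& s\ge b',\end{cases}
\qquad
\phi_1(s)=\begin{cases}\phi(s),&s\le a,\\ \phi(s+b'-a),&s\ge a.\end{cases}
$$
Then $\omega$ is a pleat, $\phi=\phi_1\circ\omega$, and $\phi_1$ has two turning points fewer than $\phi$. The lemma follows by induction.
\end{proof}

Let $K\subset\R^n$ be a closed ball. Let $\Omega$ be an open subset of $K\times K$ which is invariant under $\tau(x,y)=(y,x)$. A continuous map $\Psi:K\to\R^N$ \emph{separates} $\Omega$ if $\Psi(x)\ne\Psi(y)$ for all $(x,y)\in\Omega$.

Write $\Psi=(h,\Psi'):K\to\R\times\R^{N-1}$. Suppose that $\omega$ is a pleat and that $(\omega\circ h,\Psi')$ separates $\Omega$. Put
$$
\Phi'(x,y)=\Psi'(y)-\Psi'(x),\qquad V=\{(x,y)\in\Omega \ |\ \Phi'(x,y)=0\}.
$$
On $V$ the numbers $h(y)-h(x)$ and $\omega(h(y))-\omega(h(x))$ are nonzero. Their signs, in this order, divide $V$ into four disjoint sets $V^{++},V^{+-},V^{-+},V^{--}$, each closed in $\Omega$. The pullback by $\Phi'$ of the generator of $H^{N-1}(\R^{N-1},\R^{N-1}\setminus0)$ lies in
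$$
H^{N-1}(\Omega,\Omega\setminus V)=\bigoplus H^{N-1}(\Omega,\Omega\setminus V^{\pm\pm}).
$$
We write $\kappa,\rho\in H^{N-1}(\Omega)$ for the images of its components along $V^{++}$ and $V^{-+}$ respectively, and we call $\rho$ the \emph{crossing class} of the pleat.

The class $\rho$ is induced by a \emph{crossing map}
$$
\hat\rho:\Omega\to S^{N-1}=\R^{N-1}\cup\{\infty\}.
$$
Namely, choose a continuous $\chi:\Omega\to[0,1]$ equal to $1$ near $V^{-+}$ and to $0$ near the other three sets. Let $\hat\rho=\Phi'/\chi$ where $\chi>0$, and $\hat\rho=\infty$ elsewhere.

\begin{lemma}\label{relations}
The classes $\kappa$ and $\rho$ have the following properties.
\begin{enumerate}
\item $\tau^*(\kappa+\rho)=(-1)^N(\kappa+\rho)$.
\item Let $x_1,\dots,x_4:W\to K$ be continuous maps such that $(x_1,x_2)$, $(x_1,x_3)$ and $(x_4,x_2)$ take values in $\Omega$. Then in $H^*(W)$,
$$
(x_1,x_2)^*\kappa\ \smile\ (x_1,x_3)^*\rho\ \smile\ (x_4,x_2)^*\rho=0 .
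$$
\end{enumerate}
\end{lemma}

\begin{proof}
The images of the four components add up to zero in $H^{N-1}(\Omega)$, since their sum is pulled back from $\R^{N-1}$. The involution $\tau$ replaces $\Phi'$ by $-\Phi'$ and exchanges $V^{++}\cup V^{-+}$ with $V^{--}\cup V^{+-}$. This gives (1).

Let $a<b$ be the turning points of $\omega$. If $(x,y)\in V^{-+}$, then $h(y)<h(x)$ and $\omega$ reverses these two values, so $h(x)>a$ and $h(y)<b$. If $(x,y)\in V^{++}$, then $h(x)<h(y)$ and $\omega$ keeps their order, so $h(x)<a$ or $h(y)>b$. Therefore no point of $W$ satisfies all three conditions
$$
(x_1,x_2)\in V^{++},\qquad (x_1,x_3)\in V^{-+},\qquad (x_4,x_2)\in V^{-+}.
$$
The three classes in (2) are thus supported on closed sets with empty intersection, and their product vanishes.
\end{proof}

\section{A rigidity lemma}\label{sec-rigid}

Fix an integer $M\ge2$, and let $B_0\supset B_1\supset\dots\supset B_l$ be compact $d$-manifolds. A \emph{compatible family} consists of endomorphisms $\theta$ of all the groups
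$$
H_q(B_j)\quad\text{and}\quad H_q(B_j;\Z/M),\qquad 1\le q\le d-2,\quad 0\le j\le l,
$$
which commute with the maps induced by inclusions, with reduction mod $M$, and with the Bocksteins $H_q(B_j;\Z/M)\to H_{q-1}(B_j;\Z/M)$.

\begin{lemma}\label{rigid}
Let $B_0$ be a compact connected PL manifold of dimension $d\ge3$. There are compact $d$-dimensional submanifolds $B_1\supset\dots\supset B_l$, with $B_j\subset\Int B_{j-1}$, such that every compatible family acts on all the groups $H_q(B_0;\Z/M)$, $1\le q\le d-2$, by one and the same scalar.
\end{lemma}

\begin{proof}
We use the building block of Pontryagin's surfaces \cite{Pont}. The set
$$
\mathcal E_2=\left\{\left(\tfrac12(1-s)z^M,\,sz\right)\ \middle|\ 0\le s\le1,\ |z|=1\right\}\subset D^4\subset\mathbb C^2
$$
is the mapping cylinder of a map of circles of degree $M$. It meets $\partial D^4$ in a standard circle $\partial\mathcal E_2$. Take a PL copy and suspend it $q-2$ times. For $2\le q\le d-2$ this gives a connected $q$-dimensional polyhedron $\mathcal E_q\subset D^{q+2}\subset D^d$ which meets $\partial D^d$ in a standard sphere $\partial \mathcal E_q=S^{q-1}$. This sphere bounds a mod $M$ chain in $\mathcal E_q$, and the Bockstein is injective on $H_q(\mathcal E_q,\partial\mathcal E_q;\Z/M)$.

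Put $B^{(d-1)}=B_0$. For $q=d-2,\dots,1$ define $B^{(q)}$ as follows. Shrink $B^{(q+1)}$ into its interior along a collar, triangulate it and take the $q$-skeleton. If $q\ge2$, replace a small disc in each $q$-simplex by a copy of $\mathcal E_q$, inside a small $d$-ball. Let $B^{(q)}\subset\Int B^{(q+1)}$ be a regular neighborhood of the resulting connected polyhedron. Then:
\begin{enumerate}
\item[(i)] $H_i(B^{(q)};\Z/M)\to H_i(B^{(q+1)};\Z/M)$ is onto for $i\le q$;
\item[(ii)] the Bockstein is injective on $H_q(B^{(q)};\Z/M)$ if $2\le q\le d-2$.
\end{enumerate}
For (i), note that in a simplicial cycle each removed disc can be exchanged for the mod $M$ chain with the same boundary. For (ii), the skeleton with the discs removed has no homology in degree $q$, so $H_q(B^{(q)};\Z/M)$ injects into a sum of copies of $H_q(\mathcal E_q,\partial\mathcal E_q;\Z/M)$.

The group $H=H_1(B^{(1)})$ is free. Let $v_1,\dots,v_k$ be a basis and $v_{k+1}=v_1+\dots+v_k$. The subgroups
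$$
\mathcal L_i=M^{i-1}(\Z v_i+MH),\qquad 1\le i\le k+1,
$$
decrease with $i$. In a connected manifold of dimension at least $3$, finitely many classes in $H_1$ can be represented by the loops of an embedded wedge of circles. So we can continue the sequence $B^{(d-1)}\supset\dots\supset B^{(1)}$ by $k+1$ nested regular neighborhoods of such wedges, whose first homology groups have images $\mathcal L_1,\dots,\mathcal L_{k+1}$ in $H$. This defines $B_1,\dots,B_l$.

A compatible family $\theta$ preserves each $\mathcal L_i$, and hence each $\Z v_i+MH$. Thus $v_1,\dots,v_{k+1}$ are all eigenvectors mod $M$, and $\theta$ is a scalar $c$ on $H_1(B^{(1)};\Z/M)$. Suppose that $\theta=c$ on $H_i(B^{(q-1)};\Z/M)$ for $1\le i\le q-1$. By (i) the same holds for $B^{(q)}$. If $q\le d-2$, then by (ii) it also holds on $H_q(B^{(q)};\Z/M)$. Induction up to $q=d-1$ completes the proof.
\end{proof}

\section{Construction of the map}\label{sec-map}

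A \emph{tube} is a smoothly embedded product $C\times D^{m+1}\subset\R^n$, where $C$ is a compact connected manifold of dimension $n-m-1$ with nonempty boundary. We write its points as $(z,t,v)$ with $t\in\R$ and $v\in\R^m$, and we identify $C$ with $C\times\{0\}$. Given a tube, we fix a closed ball $K$ containing it in its interior and put
$$
A=K\setminus\Int(C\times D^{m+1}).
$$

\begin{theorem}\label{key}
Assume $n\ge4m+5$. Let $C\times D^{m+1}$ be a tube, $C_0\subset\Int C$ a compact set and $M$ a positive integer. There are a continuous map $f:\R^n\to\R^m$, supported in the interior of the tube, and numbers $\ve,\delta\in(0,1)$ such that the following holds, where
$$
\Omega=\{(x,y)\in K\times K\ |\ |f(x)-f(y)|>\delta\}.
$$
\begin{enumerate}
\item For $z\in C_0$ we have $f(z,t,0)=0$ for all $t$, and $f(z,0,\ve v)=R(z)v$ for $|v|\le1$, with $R(z)\ge1$.
\item Regard $A\times C_0\times S^{m-1}$ as a subset of $\Omega$ through $(x,z,v)\mapsto(x,(z,0,\ve v))$. Then every crossing class $\rho\in H^{N-1}(\Omega)$ satisfies
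$$
\langle\rho,\ \alpha\times\beta\times[S^{m-1}]\rangle\equiv0\pmod M
$$
for all $\alpha\in H_{n-1-q}(A)$ and $\beta\in H_q(C_0)$ with $q\ge1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $M'=2M^3$. For disjoint subsets $X,X'$ of $\R^n$, let $\lk\in H^{n-1}(X\times X')$ be the pullback of the generator of $H^{n-1}(S^{n-1})$ by $(x,y)\mapsto(y-x)/|y-x|$. Its values $\lk(\alpha,\beta)$ on products of cycles are the linking numbers.

\medskip
\noindent\emph{Step 1. Four linked manifolds.}
Write $n-1=s_1+s_2+s_3+s_4$ with each $s_i\ge m+1$. Take a Hopf link $S^{s_2+s_4}\sqcup S^{s_1+s_3}$ in $\R^n$, with disjoint tubular neighborhoods
$$
S^{s_2+s_4}\times\R^{s_1+s_3+1}\quad\text{and}\quad S^{s_1+s_3}\times\R^{s_2+s_4+1}.
$$
In the two Euclidean factors take Hopf links $S^{s_1}\sqcup S^{s_3}$ and $S^{s_2}\sqcup S^{s_4}$, and set
$$
T_i=S^{s_2+s_4}\times S^{s_i}\quad(i=1,3),\qquad T_i=S^{s_1+s_3}\times S^{s_i}\quad(i=2,4).
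$$
These submanifolds are disjoint, and their normal bundles are trivial of rank at least $m+2$. Let $\lk_{ij}$ be the linking class of $T_i\times T_j$. The class $\lk_{12}$ is pulled back from a generator of the top cohomology of $S^{s_2+s_4}\times S^{s_1+s_3}$. Therefore
\begin{equation}\label{gadget}
\int_{T_1\times T_2\times T_3\times T_4}\lk_{12}\,\lk_{13}\,\lk_{42}
=\pm\lk(\mathrm{pt}\times S^{s_1},T_3)\,\lk(T_4,\mathrm{pt}\times S^{s_2})=\pm1 .
\end{equation}

Let $C_1\supset C_0$ be obtained from $C$ by removing a thin collar, with $C_0\subset\Int C_1$. Place the $T_i$ in a small ball in the interior of $(C\setminus C_1)\times D^{m+1}$. Thicken each $T_i$ to a normally framed manifold of dimension $n-m-1$, and join it to $\partial C_1$ by a band in the same region. The normal framings extend over the bands, after reversing one normal vector of a thickened $T_i$ if necessary.

Let $E$ be the interior of the resulting connected manifold. Its framing gives an embedding
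$$
\iota:E\times[-3,3]\times3D^m\to\Int(C\times D^{m+1}).
$$
For a small $\ve>0$ we may assume that $\iota(z,t,v)=(z,\ve t,\ve v)$ for $z\in C_0$, and that no other points are mapped into $C_0\times D^{m+1}$.

\medskip
\noindent\emph{Step 2. The map $f$.}
Let $E_0\subset E$ be a compact connected submanifold of codimension zero containing $C_0$ and the $T_i$. Put $B_0=E_0\times[-1,1]$ and $d=\dim B_0=n-m$. Since $E_0$ has nonempty boundary, $H_q(B_0)=0$ for $q>d-2$. Apply Lemma \ref{rigid} with the modulus $M'$ to obtain $B_1\supset\dots\supset B_l$.

Enlarge each $B_j$ by a thin collar to a manifold $B_j'$, with $B_0'\subset E\times(-2,2)$ and $B_j'\subset B_{j-1}$ for $j\ge1$. Choose continuous functions $\chi_j$ with values in $[0,1]$, equal to $1$ on $B_j$ and supported in $\Int B'_j$. Let $\psi:\R^m\to D^m$ be continuous, with $\psi(v)=v$ for $|v|\le1$ and $\psi(v)=0$ for $|v|\ge2$. Define
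$$
f(\iota(z,t,v))=\Big(\sum_{j=0}^l\chi_j(z,t)\Big)\psi(v),
$$
and $f=0$ off the image of $\iota$. Put $\delta=1/(4l+4)$. Property (1) is clear.

\medskip
\noindent\emph{Step 3. Every class is a multiple of the linking class.}
Let
$$
A_j=K\setminus\iota(\Int B'_j\times\Int 2D^m),\qquad\text{so that}\quad A\subset A_0\subset A_1\subset\dots\subset A_l .
$$
We have $|f|\le j$ on $A_j$ and $|f|\ge j+1$ on $\iota(B_j\times S^{m-1})$. Hence $A_j\times B_j\times S^{m-1}$ is embedded in $\Omega$. Given $\lambda\in H^{N-1}(\Omega)$, restrict it to this product and evaluate on $[S^{m-1}]$. This gives a class $\lambda_j\in H^{n-1}(A_j\times B_j)$.

Identify $B_j$ with $\iota(B_j\times\{0\})$. The inclusion $A_j\subset K\setminus B_j$ is a homotopy equivalence. By Alexander duality, the slant product with $\lk$ is an isomorphism
$$
H_q(B_j;G)\to H^{n-1-q}(A_j;G),\qquad 1\le q\le d-2,
$$
for any coefficient group $G$. Define $\theta$ by $\lambda_j/\beta=\lk/\theta(\beta)$. The classes $\lambda_j$ and $\lambda_{j+1}$ agree on $A_j\times B_{j+1}$, and so do the linking classes. Slant products with integral classes commute with reduction, and with Bocksteins up to a sign depending only on the degrees. So $\theta$ is a compatible family. Lemma \ref{rigid} gives an integer $c(\lambda)$ such that
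\begin{equation}\label{scalar}
\langle\lambda,\ \alpha\times\beta\times[S^{m-1}]\rangle\equiv c(\lambda)\lk(\alpha,\beta)\pmod{M'}
\end{equation}
for all $\alpha\in H_{n-1-q}(A_0)$ and $\beta\in H_q(B_0)$ with $q\ge1$. It remains to show that $M$ divides $c(\rho)$ for every crossing class $\rho$.

\medskip
\noindent\emph{Step 4. Symmetry.}
Define $\zeta:E_0\times E_0\times S^{m-1}\to\Omega$ by
$$
\zeta(z,z',v)=(\iota(z,0,-v),\ \iota(z',0,v)),
$$
and let $\bar\lambda\in H^{n-1}(E_0\times E_0)$ be $\zeta^*\lambda$ evaluated on $[S^{m-1}]$. Let $\Lambda\in H^{n-1}(E_0\times E_0)$ be the linking class of two distinct parallel copies of $E_0$ in the image of $\iota$. Since $m+1\ge2$, it does not depend on the choice of the copies. Exchanging the two factors therefore multiplies $\Lambda$ by $(-1)^n$.

Move the first point of $\zeta$ to $\iota(z,0,0)$ and then to $\iota(z,2,0)\in A_0$. This is a homotopy in $\Omega$. By \eqref{scalar},
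\begin{equation}\label{bar}
\bar\lambda\equiv c(\lambda)\Lambda\pmod{M'}\quad\text{on all products of integral homology classes of $E_0$.}
\end{equation}
Classes of degree zero do not occur here, as $H_{n-1}(E_0)=0$. Since $\Lambda$ takes the value $\pm1$ on the first Hopf link of Step 1, \eqref{bar} determines $c(\lambda)$ mod $M'$.

Now $\tau\zeta(z,z',v)=\zeta(z',z,-v)$, and the antipodal map of $S^{m-1}$ has degree $(-1)^m$. It follows that
$$
c(\tau^*\lambda)\equiv(-1)^{n+m}c(\lambda)=(-1)^{N+1}c(\lambda)\pmod {M'}.
$$
Let $\kappa$ and $\rho$ be the classes of a pleat. Comparing with Lemma \ref{relations}(1), we obtain
\begin{equation}\label{linear}
2c(\kappa)+2c(\rho)\equiv0\pmod{M'}.
\end{equation}

\medskip
\noindent\emph{Step 5. The cubic relation.}
On $W=T_1\times T_2\times T_3\times T_4\times(S^{m-1})^3$, with coordinates $z_1,\dots,z_4,v_2,v_3,v_4$, define
$$
x_1=\iota(z_1,0,0),\quad x_2=\iota(z_2,0,2\delta v_2),\quad x_3=\iota(z_3,0,v_3),\quad x_4=\iota(z_4,0,v_4).
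$$
Then $f(x_1)=0$, $2\delta\le|f(x_2)|\le\frac12$ and $|f(x_3)|,|f(x_4)|\ge1$. So $(x_1,x_2)$, $(x_1,x_3)$ and $(x_4,x_2)$ take values in $\Omega$. Moving points radially shows that these maps are homotopic in $\Omega$ to
$$
\zeta(z_1,z_2,v_2),\qquad\zeta(z_1,z_3,v_3),\qquad\zeta(z_4,z_2,-v_4).
$$
For the third, we first move $x_2$ to $\iota(z_2,0,0)$. Each of these maps involves only its own sphere factor. Evaluating Lemma \ref{relations}(2) on $[W]$ therefore gives
$$
\int_{T_1\times T_2\times T_3\times T_4}\bar\kappa_{12}\,\bar\rho_{13}\,\bar\rho_{42}=0 .
$$
The $T_i$ have torsion-free homology, so on $T_i\times T_j$ the relation \eqref{bar} is a congruence of cohomology classes. With \eqref{gadget} this yields $c(\kappa)c(\rho)^2\equiv0\pmod{M'}$. By \eqref{linear}, $2c(\rho)^3$ is divisible by $M'=2M^3$. Hence $M$ divides $c(\rho)$, and (2) follows from \eqref{scalar}.
\end{proof}

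\section{Zeros of odd homotopies}\label{sec-odd}

Let $\xi$ denote the tautological line bundle over a real projective space. For integers $a\le b$, the stunted projective space $\RP_a^b$ is the Thom spectrum of $a\xi$ over $\RP^{b-a}$. It has one cell in each dimension from $a$ to $b$, and it is $\RP^b/\RP^{a-1}$ when $a\ge1$.

Let $C\times D^{m+1}$ be a tube. Let $X$ be a closed stably framed manifold of dimension $p$, with
$$
e:=n-1-p\ge1,
$$
and let $g:X\to\Int C$ be smooth. The \emph{push-off} of $g$ is the map $g^+:X\to A$ given by $g^+(z)=(g(z),1,0)$. The \emph{self-linking map} is
$$
\Gamma:X\times X\to S^{n-1},\qquad\Gamma(z,z')=\frac{g(z')-g^+(z)}{|g(z')-g^+(z)|}.
$$
Let $Q\subset X\times X$ be the preimage of a regular value of $\Gamma$. It is a closed stably framed manifold of dimension $p-e$.

\begin{theorem}\label{criterion}
Assume that $n\ge4m+5$ and that one of the following holds.
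\begin{enumerate}
\item[(a)] The number $e$ is odd, and $\int_Q\exp(u\times1+1\times u)$ is odd for some $u\in H^2(X)$.
\item[(b)] We have $X=S^p$ with $p>e$, and $g^+$ is homotopic in $A$ to $\mu\circ\varphi$. Here $\mu:S^e\to A$ has linking number $\pm1$ with $g$, and $\varphi:S^p\to S^e$ has nonzero image in $\pi^s_p(\RP_e^{e+m})$ under the inclusion of the bottom cell.
\end{enumerate}
Then there are a compactly supported continuous map $f:\R^n\to\R^m$ and $\delta>0$ such that $\sup_K|f-F|\ge\delta/2$ for every continuous activation and every network $F$ of width at most $N$.
\end{theorem}

\begin{proof}
In case (a) let $M=2(p!)^2$. In case (b) let $M$ be the order of the finite group $\pi^s_{p-e}$, and put $u=0$. Take $f$, $\ve$, $\delta$ and $\Omega$ from Theorem \ref{key}, with $C_0=g(X)$.

Let $Z=X\times X\times S^{m-1}$, with the free involution $\tau(z,z',v)=(z',z,-v)$. The map
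$$
\zeta:Z\to\Omega,\qquad\zeta(z,z',v)=\big((g(z),0,-\ve v),\ (g(z'),0,\ve v)\big)
$$
commutes with the involutions. By Theorem \ref{key}(1) it is homotopic in $\Omega$, non-equivariantly, to
\begin{equation}\label{slide}
(z,z',v)\mapsto(g^+(z),g(z'),v)\in A\times C_0\times S^{m-1}.
\end{equation}
Let $\mathcal H$ be the complex line bundle on $X$ with Chern class $u$. The bundle $\mathcal H\boxtimes\mathcal H$ on $Z$ descends to $Z/\tau$.

\medskip
\noindent\emph{Step 1. The difference class.}
We use the normal bordism class of a zero set, as in \cite{Kos}. Call $\Phi:Z\to\R^N$ odd if $\Phi\circ\tau=-\Phi$. Given nowhere zero odd maps $\Phi_0$ and $\Phi_1$, join them by an odd homotopy and perturb it to be smooth and transverse to $0$. The quotient of its zero set is a closed manifold $W\subset(Z/\tau)\times(0,1)$ of dimension $2p+m-N=p-e$.

The coordinate $v$ maps $W$ to $\RP^{m-1}\subset\RP^m$. Up to trivial summands, the framing of $X$ identifies the tangent bundle of $Z/\tau$ stably with $(p+m)\xi$, and $W$ is cut out by a section of $N\xi$. So the stable normal bundle of $W$ is identified with $(N-p-m)\xi=e\xi$. Together with the line bundle $\mathcal H\boxtimes\mathcal H$, the Pontryagin--Thom construction gives a class
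$$
d(\Phi_0,\Phi_1)\in\pi^s_p(\RP_e^{e+m}\wedge\CP^\infty_+).
$$
It does not depend on the homotopy, since any two odd homotopies are linearly homotopic. It vanishes if there is an odd homotopy without zeros, and $d(\Phi_0,\Phi_2)=d(\Phi_0,\Phi_1)+d(\Phi_1,\Phi_2)$.

The inclusion of the bottom cell induces a homomorphism from framed bordism,
$$
i_*:\pi^s_{p-e}(\CP^\infty_+)\to\pi^s_p(\RP_e^{e+m}\wedge\CP^\infty_+).
$$
Suppose that the zero set in $Z\times(0,1)$ is a disjoint union $W_0\sqcup\tau W_0$ of closed manifolds. Then $W_0$ is stably framed and carries a line bundle, and
\begin{equation}\label{split}
d(\Phi_0,\Phi_1)=\pm i_*[W_0],
\end{equation}
because $S^{m-1}$ is contractible in $S^m$.

\medskip
\noindent\emph{Step 2. Following the network.}
Suppose that a network of width at most $N$ satisfies $\sup_K|f-F|<\delta/2$. By Lemma \ref{decomp} there are maps $\Psi_0=J$ and $\Psi_j=G_j\circ\Psi_{j-1}$ for $1\le j\le s$, with $G_j$ elementary, such that $\sup_K|f-\pi\circ\Psi_s|<\delta/2$. Then $\Psi_s$ separates $\Omega$, and hence so does every $\Psi_j$. Thus
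$$
\Phi_j=\Psi_j(y)-\Psi_j(x),\quad\text{where }(x,y)=\zeta(z,z',v),
$$
is a nowhere zero odd map on $Z$.

If $G_j$ is an isometry or comes from an increasing homeomorphism, it is isotopic to the identity, and $d(\Phi_{j-1},\Phi_j)=0$. If $G_j$ comes from a pleat, use the linear homotopy. In the notation of \S\ref{sec-pleats}, its last $N-1$ coordinates are $\Phi'\circ\zeta$ at all times. It has one zero over each point of $\zeta^{-1}(V^{-+})$ and of $\zeta^{-1}(V^{+-})$, and no others. These two sets are exchanged by $\tau$, and over the first of them the first coordinate increases with time. After a small odd perturbation, \eqref{split} gives
$$
d(\Phi_{j-1},\Phi_j)=\pm i_*[Q_j],
$$
where $Q_j\subset Z$ is the framed preimage of a point under a smooth approximation of $\hat\rho_j\circ\zeta$, and $\hat\rho_j$ is the crossing map.

Next we compute $d(\Phi_0,\Phi_s)$ directly. By Theorem \ref{key}(1), $\pi\circ\Phi_s$ has positive inner product with $v$. So $\Phi_s$ is linearly homotopic to $(v,0)$ without zeros. Since $N>m$, it is then also homotopic, through nowhere zero odd maps, to $\Xi(v)$ for any linear injection $\Xi:\R^m\to\R^N$.

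The map $\Phi_0$ takes values in $\R^n$. On $X\times X\times\{\bfe_1\}$ its normalization is homotopic to $\Gamma$; let $w\in S^{n-1}$ be a regular value of this normalization. Choose
$$
\Xi(v)=(-v_1w,\ v_2,\dots,v_m)\in\R^n\times\R^{m-1}.
$$
The linear homotopy from $\Phi_0$ to $\Xi(v)$ has one zero over each point where $v=\bfe_1$ and $\Phi_0/|\Phi_0|=w$. Its only other zeros are the images of these under $\tau$. At the first set of zeros its derivative is block triangular. Up to positive factors, the diagonal blocks are the derivative of $\Phi_0/|\Phi_0|$ along $X\times X$ and two constant isomorphisms, in the directions of time and of $S^{m-1}$. So \eqref{split} gives $d(\Phi_0,\Phi_s)=\pm i_*[Q]$. We conclude that
\begin{equation}\label{balance}
i_*[Q]=\sum_{j}\pm i_*[Q_j],
\end{equation}
where the sum is over the pleats.

\medskip
\noindent\emph{Step 3. Case} (a).
The canonical line bundle defines a stable map from $\CP^\infty_+$ to the complex $K$-theory spectrum $KU$. It sends an even-dimensional framed manifold with a line bundle to the integer $\ind=\int\exp(c_1)$.

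Since $e$ is odd, the reduced homology of $\RP_e^\infty$ is $\Z/2$ in each odd degree at least $e$, and is zero otherwise. The Atiyah--Hirzebruch spectral sequence for its $KU$-homology therefore collapses, and the bottom cell represents an element of order two. Hence \eqref{balance} implies
$$
\ind Q\equiv\sum_j\ind Q_j\pmod2 .
$$
The left side is odd by assumption. Put $\beta_a=u^a\frown[X]$. By \eqref{slide},
$$
\ind Q_j=\sum_{2a+2b=p-e}\pm\frac1{a!\,b!}\,\big\langle\rho_j,\ g^+_*\beta_a\times g_*\beta_b\times[S^{m-1}]\big\rangle .
$$
Here $\beta_b$ has degree at least $e\ge1$. By Theorem \ref{key}(2), each bracket is divisible by $2(p!)^2$. So every $\ind Q_j$ is even, a contradiction.

\medskip
\noindent\emph{Step 4. Case} (b).
The line bundles are trivial, so $[Q]$ and $[Q_j]$ lie in $\pi^s_{p-e}$. The map $\Gamma$ is homotopic to $\varphi\times\mathrm{id}$ followed by a map $S^e\times S^p\to S^{n-1}$ of degree $\pm1$. Thus $[Q]=\pm[\varphi]$, and $i_*[Q]\ne0$.

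By \eqref{slide}, $\hat\rho_j\circ\zeta$ is homotopic to $\varphi\times\mathrm{id}$ followed by a map
$$
S^e\times S^p\times S^{m-1}\to S^{N-1}
$$
between manifolds of equal dimension. Its degree $D_j$ is divisible by $M$, by Theorem \ref{key}(2). Thus $[Q_j]=\pm D_j[\varphi]=0$ for every $j$. This contradicts \eqref{balance}.
\end{proof}

\section{Proof of Theorem \ref{main}}\label{sec-main}

Put $r=2^{m+1}$, so that $n\ge16r\ge 4m+5$. We verify condition (a) of Theorem \ref{criterion} for odd $n$, and condition (b) for even $n$. Theorem \ref{main} then follows with $\ve_0=\delta/4$, on taking for $f_*$ a compactly supported smooth map within $\delta/4$ of $f$.

In both cases we use that $r\xi$ is stably trivial over $\RP^{2m}$, by the computation of $KO(\RP^{2m})$ in \cite{Adams}.

\subsection{The case of odd $n$}
Choose $0\le k<r$ so that $r$ divides $(n+1)/2+k$, and put $c=(n-1)/2-3k-m$. Then
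\begin{equation}\label{numerics}
n-m-1=m+6k+2c,\qquad r\mid m+1+4k+c,\qquad 2c>m+6k .
\end{equation}
The last inequality holds because $n\ge16r>12k+3m+1$.

Let $Y_1$ be the flag manifold of $\mathbb C^3$, viewed as the set of Hermitian $3\times3$ matrices $y$ with eigenvalues $1,0,-1$. It has the involution $\tau y=-\bar y$. On the traceless Hermitian matrices this involution has eigenvalues $+1$ and $-1$ with multiplicities $3$ and $5$. The normal bundle of $Y_1$ in that space is framed by the invariant field $y$ and the anti-invariant field $y^2-\frac23I$. So the tangent bundle of $Y_1$ is, stably and equivariantly, the sum of two trivial lines and four sign lines.

Send $y$ to its $1$-eigenline and the conjugate of its $(-1)$-eigenline. This identifies $Y_1$ with the hypersurface $\sum x_ix_i'=0$ in $\CP^2\times\CP^2$, and $\tau$ with the exchange of factors. If $u_1$ and $u_2=\tau^*u_1$ are the two hyperplane classes, then
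$$
\int_{Y_1}\exp(u_1+u_2)=\frac16\int_{\CP^2\times\CP^2}(u_1+u_2)^4=1 .
$$
Let $Y=Y_1^k$ with the diagonal involution, and let $u\in H^2(Y)$ be the sum of the classes $u_1$ of the factors. Then
\begin{equation}\label{flag}
\int_Y\exp(u+\tau^*u)=1 .
\end{equation}

Define
$$
U=(S^m\times Y\times\R^c\times\R^c)/\sim,\qquad(\theta,y,a,b)\sim(-\theta,\tau y,b,a).
$$
This is the total space of $\R^c\oplus c\xi$ over the manifold $(S^m\times Y)/\sim$, where $\xi$ is pulled back from $\RP^m$. The base has dimension $m+6k$, and its tangent bundle is stably $(m+1+4k)\xi$. By \eqref{numerics} the base embeds in $\R^{n-m-1}$ with normal bundle stably isomorphic to $c\xi$. The rank $2c$ exceeds the dimension of the base, so the normal bundle is isomorphic to $\R^c\oplus c\xi$. Thus we may regard $U$ as an open subset of $\R^{n-m-1}$, and $U\times\R^{m+1}$ as an open subset of $\R^n$. Let $\bfe_0,\dots,\bfe_m$ be the standard basis of $\R^{m+1}$.

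Let $\gamma$ be a smooth embedded arc in the $(s,t)$-plane which runs straight from $(0,0)$ to $(5,0)$, turns around in the region $s>5$, and returns straight from $(5,2)$ to $(0,2)$. Let $\chi:[0,\infty)\to[0,1]$ be smooth, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Put
\begin{align*}
\Sigma_1&=\big\{([\theta,y,a,b],\ t\bfe_1)\ \big|\ (|(a,b)|,t)\in\gamma\setminus([0,3]\times\{0\})\big\},\\
\Sigma_2&=\big\{([\theta,y,a,b],\ \chi(|a|)\theta)\ \big|\ |a|<4,\ |b|<1\big\}.
\end{align*}
The set $\Sigma_2$ is locally a graph over $U$. Where it has two sheets, they lie at the distinct heights $\theta$ and $-\theta$. So it is an embedded submanifold, normally framed by $\bfe_0,\dots,\bfe_m$. The set $\Sigma_1$ is a two-sided hypersurface in $U\times\R\bfe_1$. We frame it in the same way, with $\bfe_1$ replaced by the unit normal which equals $\bfe_1$ along the first segment of $\gamma$. Where the two sets meet, both are open in $U\times\{0\}$. Their union $\Sigma$ is a normally framed submanifold of $\R^n$ of codimension $m+1$.

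Write $S^c=\{(a,t)\in\R^c\times\R\ |\ (|a|,t)\in\gamma\}$, and let $X=S^m\times Y\times S^c$. This is a connected stably framed manifold. Define $g:X\to\Sigma$ by
$$
g(\theta,y,a,t)=\begin{cases}([\theta,y,a,0],\ \chi(|a|)\theta),&t=0,\\ ([\theta,y,a,0],\ t\bfe_1),&t\ne0.\end{cases}
$$
Let $C\subset\Sigma$ be a compact connected submanifold of codimension zero, with nonempty boundary and with $g(X)$ in its interior. The framing gives a tube around $C$ for which $g^+=g+\eta\bfe_0$, with $\eta>0$ small. We have $p=m+6k+c$ and $e=m+c$, and $e$ is odd by \eqref{numerics}.

We compute $Q=\Gamma^{-1}(\bfe_0)$. If $(z,z')\in Q$, then $g(z)$ and $g(z')$ lie over the same point of $U$, and their heights differ by a positive multiple of $\b\bfe_0$.
\begin{itemize}
\item If $z$ and $z'$ have the same coordinates $(\theta,y,a)$, the difference of the heights is zero or has a nonzero $\bfe_1$-component. So this does not happen.
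\item Otherwise $a=a'=0$ and $(\theta',y')=(-\theta,\tau y)$. The heights lie in $\{\theta,2\bfe_1\}$ and $\{-\theta,2\bfe_1\}$ respectively, which forces $t=t'=0$ and $\theta=-\bfe_0$.
\end{itemize}
Hence
$$
Q=\{((-\bfe_0,y,0,0),\ (\bfe_0,\tau y,0,0))\ |\ y\in Y\}.
$$
Near $Q$, equality in $U$ cuts out the locus $a=a'=0$, $(\theta',y')=(-\theta,\tau y)$ transversely. On this locus the difference of the heights is $-2\theta$. So $\bfe_0$ is a regular value, and (a) follows from \eqref{flag}.

\subsection{The case of even $n$}
Call a pair of integers $(p,e)$ \emph{essential} if the composition
\begin{equation}\label{essential}
\pi^s_p(\RP_{e-m}^e)\to\pi^s_p(S^e)\to\pi^s_p(\RP_e^{e+m})
\end{equation}
is nonzero. Here the first map collapses to the top cell and the second includes the bottom cell. Since $r\xi$ is stably trivial over $\RP^{2m}$, we have
$$
\RP_{e-m+r}^{e+m+r}\simeq\Sigma^r\,\RP_{e-m}^{e+m},
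$$
compatibly with the cells (James periodicity \cite{James}). So $(p,e)$ is essential if and only if $(p+r,e+r)$ is.

The pair $(p,e)$ is essential whenever the following holds:
\begin{itemize}
\item[$(*)$] for some $b$ with $e+m\le b\le\infty$, there is a class in $\pi^s_p(\RP_{e-m}^b)$ whose image is nonzero in $\RP_e^b$ and zero in $\RP_{e+1}^b$.
\end{itemize}
Indeed, such a class comes from $\RP_{e-m}^e$ by exactness, and its nonzero image in $\RP_e^b$ factors through \eqref{essential}. It is enough to have such a class $2$-locally. We use two classical theorems.
\begin{enumerate}
\item[(A)] (Adams \cite{Adams}; see also \cite{James}.) Let $t=4a+b$ with $0\le b\le3$. The top cell of $\RP_{2^t-k}^{2^t-1}$ splits off stably if and only if $k\le8a+2^b$.
\item[(B)] (Landweber \cite{Land}, Mahowald--Ravenel \cite[Theorem 2.17]{MR}; see also \cite[Theorem 7.2]{GI}.) For $a\ge1$, the root invariant of $2^{4a}$ lies in the $(8a-1)$-stem. In other words, $2^{4a}$ times the canonical $2$-local class in $\pi^s_{-1}(\RP_{-k}^\infty)$ is zero for $k<8a$ and nonzero for $k=8a$. These canonical classes are compatible with the collapse maps.
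\end{enumerate}

We claim that there is an essential pair with $p+e+1=n$ and $2r\le p-e<4r$. By periodicity it suffices to find one with $p+e+1\equiv n\pmod{2r}$. Note that $8$ divides $2r$.

If $8\mid n$, choose $j\in[2r,4r)$ with $j\equiv-1-n\pmod{2r}$. Then $j=8a-1$ for some $a\ge 1$. By (B), the pair $(p,e)=(-1,-1-j)$ satisfies $(*)$, and $p+e+1=-1-j\equiv n$.

If $8\nmid n$, choose $j\in[2r,4r)$ with $j\equiv-3-n\pmod{2r}$. Then $j$ is $1$, $3$ or $7$ mod $8$, so $j+1=8a+2^b$ with $1\le b\le3$. The number $t=4a+b$ satisfies $t\ge(j-1)/2\ge m+1$. Put $p=2^t-2$ and $e=p-j$. By (A), the attaching map of the top cell of $\RP_{e-m}^{p+1}$ is zero in $\RP_{e+1}^p$ and nonzero in $\RP_e^p$. Since $p\ge e+m$, this gives $(*)$. Moreover $p+e+1=2^{t+1}-3-j\equiv n$. The claim is proved.

For this pair we have $n\ge16r\ge3(p-e)+4m+3$, which is equivalent to $p\le2(e-m)-1$. By the Freudenthal suspension theorem, a class with nonzero image in \eqref{essential} is represented by an actual map $S^p\to\RP^e/\RP^{e-m-1}$. The target embeds in the Stiefel manifold of orthonormal $(m+1)$-frames in $\R^{e+1}$, in such a way that one vector of the frame restricts to the collapse onto $S^e$ \cite{James}. We obtain pointwise orthonormal smooth maps
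$$
\varphi_0,\dots,\varphi_m:S^p\to S^e
$$
such that $\varphi_0$ has nonzero image in $\pi^s_p(\RP_e^{e+m})$.

Let $S^p\times\R^{e+1}\subset\R^n$ be the standard framed neighborhood of the standard sphere. Define
$$
C=\{(z,x)\in S^p\times D^{e+1}\ |\ x\perp\varphi_0(z),\dots,\varphi_m(z)\}.
$$
The normal fields $\varphi_0,\dots,\varphi_m$ give a tube $C\times D^{m+1}$. For $g(z)=(z,0)$ the push-off is $g^+(z)=(z,\varphi_0(z))$.

In $S^n=\R^n\cup\{\infty\}$, the complement of $S^p\times\Int2D^{e+1}$ is a product $D^{p+1}\times S^e$ extending the product structure of its boundary. Hence $g^+$ is homotopic outside the interior of the tube to $\mu\circ\varphi_0$, where $\mu:S^e\to A$ is a meridian. Since $p+1<n$, the homotopy can be chosen to miss $\infty$, and we take $K$ large enough to contain it. This verifies (b) and completes the proof of Theorem \ref{main}. \qed

\section{Proof of Corollary \ref{cor}}\label{sec-cor}

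By Theorem \ref{main}, only the upper bound $\wmin(n,m)\le n+m$ is needed. It holds for all $n$ and $m$. For ReLU it is \eqref{HS}. It then follows for a Leaky ReLU $\max\{s,as\}$ with $0<a<1$, whose iterates converge to ReLU locally uniformly.

For the remaining activations we use a variant of the register construction of \cite{KL}. There is a point $s_0$, near which $\sigma$ is $C^2$, with $\sigma'(s_0)\sigma''(s_0)\ne0$. For some $b\ne0$ we then have
$$
\sigma_\eta(s):=\frac{\sigma(s_0+\eta s)-\sigma(s_0)}{\eta\,\sigma'(s_0)}=s+b\eta s^2+o(\eta)\quad\text{as }\eta\to0,
$$
locally uniformly in $s$. In particular one neuron approximates the identity. Moreover, for $t\ne0$ the $k$-fold iterate of $\sigma_{t/(bk)}$ is a consistent Euler scheme for the equation $\dot s=s^2$. As $k\to\infty$ it converges to
$$
\phi_t(s)=\frac{s}{1-ts}
$$
uniformly for $|ts|\le\frac12$. So networks of width $n+m$ approximate, on compact sets and for small $|t|$, the map which applies $\phi_t$ to one coordinate of $\R^{n+m}$ and fixes the others.

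Let $\ell$ be a nonzero linear function on $\R^n$ and let $w\in\R^m$. On $\R^n\times\R^m$, make $\ell(x)$ a coordinate and apply $\phi_t$ to it. Add $w$ times this coordinate to the last $m$ coordinates, apply $\phi_{-t}$, and return to the original coordinates. For small $|t|$ this approximates
$$
(x,y)\mapsto(x,\ y+\phi_t(\ell(x))\,w)
$$
on any given compact set. Starting from $(x,0)$ and composing such maps, we approximate every map $\R^n\to\R^m$ whose components lie in the span of the constants and the functions
$$
\phi_t\circ\ell=\sum_{i\ge1}t^{i-1}\ell^i,\qquad |t|\text{ small}.
$$
Taking difference quotients in $t$ shows that the closure of this span contains every power $\ell^i$, and hence every polynomial. The Weierstrass approximation theorem completes the proof. \qed

\end{document}
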